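# A Short Proof of Optimal VC Reduction in Nurture-then-Nature Teaching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Nurture-then-Nature teaching, a teacher supplies at most $B$ examples, and the learner then continues on i.i.d. data. The main technical theorem of the paper that introduced this model concerns homogeneous linear classifiers in $\mathbb{R}^d$. It states that the smallest VC dimension the teacher can leave behind is $d-B+1$. We give a short, self-contained proof that replaces the original analysis of polyhedral cones with one question: are the teaching inputs linearly dependent? Either answer yields an explicit shattered set. We also correct two boundary cases. For a nonzero target, the optimum at $B=1$ is $d-1$, and the teaching set at $B=d+1$ needs a negative example.

## 1 INTRODUCTION

A teacher who cannot afford to identify a target concept can still make it easier to learn. The paper *Optimal Dataset Design for Nurture-then-Nature Teaching*, cited below as [NtN], models this with two phases. A small teaching set first removes some hypotheses, and random examples then separate the survivors. Distribution-free guarantees for the second phase depend on the VC dimension of the survivors, so the teacher tries to minimize that dimension.

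For example, suppose the target is a linear classifier with weight vector $w^*\in\mathbb{R}^3$. Labelling both $v$ and $-v$ positive, for some nonzero $v\perp w^*$, confines the learner's weights to a plane. Two examples thus lower the VC dimension from three to two. The construction extends easily to larger budgets, and the substance of the problem is the converse:

*Why can no other dataset of the same size do better?*

Theorem 4 of [NtN] addresses this question. We treat it as that paper's main theorem, since it carries the principal technical argument and underlies the polynomial extension. Our contributions are as follows:

1. **A simpler proof.** If the teaching inputs are dependent, they leave at least $d-B+1$ directions unconstrained. If they are independent, a whole orthant of weights survives, and an orthant shatters $d-1$ points. Each case takes one basis extension.

2. **Exact boundary cases.** We prove the stated optimum for every target and every $2\le B\le d+1$. At $B=1$ the stated value is false for nonzero targets, and we determine the correct one.

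## 2 RELATED WORKS

The teaching dimension was introduced by Shinohara & Miyano (1991) and Goldman & Kearns (1995). Kobayashi & Shinohara (2009) studied budgets below the teaching dimension, with worst-case error as the objective. For linear learners, Liu & Zhu (2016) proved lower bounds by counting unconstrained directions, an idea that our dependent case also uses. Kumar et al. (2021) taught a perceptron using a basis of $w^{*\perp}$, its negated sum, and one further point. The teaching set of [NtN], which we keep, is a budgeted form of theirs.

The closest work is [NtN] itself, which contains the only earlier proof known to us. That proof first bounds the VC dimension of a polyhedral version space in terms of its linear dimension, using vectors inside the cone and a pseudo-inverse (Lemma 10). It then argues that negative examples do not change the cone's dimension, and bounds the dimension lost to $B$ constraints (Lemma 11). Finally it combines these estimates according to whether a negative label occurs. Our lower bound needs none of these steps. It never determines the dimension of the version space and treats both labels alike.

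The elementary arguments we use have precedents. Bounding VC dimension through a linear dependence is classical; see Cover (1965) and Wenocur & Dudley (1981). The latter also determine the VC dimension of affine families of functions, which is the idea behind our dependent case and our example at $B=1$. Our independent case is a homogeneous form of the fact that sign constraints cost a perceptron only one unit of VC dimension (Legenstein & Maass, 2008). What we add is the observation that splitting on linear dependence reduces the theorem to these two situations. We prove everything directly and invoke none of the cited results.

## 3 PROBLEM FORMULATION

### 3.1 THE LEARNER

Let $d\ge1$. As in [NtN], inputs and weights range over all of $\mathbb{R}^d$. We call $w^\top x$ the *score* of $x$ under $w$, and set

$$h_w(x)=\begin{cases}+1 & \text{if } w^\top x\ge 0,\\ -1&\text{if } w^\top x<0.\end{cases}$$

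**Definition 1** (Version Space & VC Dimension). *The version space of a dataset $D$ is*

$$\mathcal V(D)=\{w\in\mathbb{R}^d: h_w(x)=y \text{ for all }(x,y)\in D\}.$$

*It shatters a finite set of points if its members realize every labelling of that set. The largest size of a shattered set is $VC(\mathcal V(D))$.*

### 3.2 THE TEACHER

The teacher knows a target $w^*$ and has an integer budget $B\ge 1$. It may choose any inputs, but must label them by $h_{w^*}$.

**Teaching objective**: find a dataset attaining

$$\mathrm{OPT}(B)=\min\{VC(\mathcal V(D)) : |D|\le B,\ w^*\in\mathcal V(D)\}.$$

This is the instance-agnostic objective (5) of [NtN], with the terms that do not depend on $D$ removed.

## 4 INSTANCE AGNOSTIC TEACHING OF LINEAR CLASSIFIERS

### 4.1 OPTIMAL VC REDUCTION IN $\mathbb{R}^d$

Given any linearly independent $v_1,\dots,v_{B-1}\in w^{*\perp}$, define

$$D^B=\Big\{(v_1,+1),\ \dots,\ (v_{B-1},+1),\ \Big(-\sum_{i<B}v_i,\,+1\Big)\Big\}.$$

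In particular, $D^1=\{(0,+1)\}$. Such vectors exist for all $B\le d$, and also for $B=d+1$ when $w^*=0$. Gaussian elimination finds them, so every teaching set below is efficiently computable.

**Theorem 1** (Optimal VC reduction). *Let $w^*\ne0$ and $2\le B\le d+1$. Then $\mathrm{OPT}(B)=d-B+1$. The optimum is attained by $D^B$ if $B\le d$, and by $D^d\cup\{(-w^*,-1)\}$ if $B=d+1$.*

The lower bound rests on one fact: the scores of a basis can be prescribed freely. The full proof is in Appendix A.1. Next, we turn to the remaining budget and the remaining target.

### 4.2 A SINGLE EXAMPLE AND THE ZERO TARGET

**Proposition 2** (Boundary cases).

1. *If $w^*\neq0$, then $\mathrm{OPT}(1)=d-1$, attained by $\{(-w^*,-1)\}$.*
2. *Whenever $D^B$ exists, it leaves VC dimension $d-B+1$ and is optimal among datasets with only positive labels. In particular, if $w^*=0$, then $\mathrm{OPT}(B)=d-B+1$ for all $1\le B\le d+1$.*

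The proof is in Appendix A.2. Table 1 collects the values.

| Budget $B$ | $1$ | $2\le B\le d$ | $\ge d+1$ |
|---|---|---|---|
| min VC, $w^*\ne0$ | $d-1$ | $d-B+1$ | $0$ |
| min VC, $w^*=0$ | $d$ | $d-B+1$ | $0$ |

Table 1: The optimum for every target and budget.

**Remark 1.** *For nonzero targets, our statements differ from Theorem 4 of [NtN] in two places, and both changes are necessary.*

1. *At $B=1$, that theorem gives $d$, which Proposition 2 refutes. The original proof applies the bound $\dim\mathcal V(D^+)\ge d-|D^+|+1$ to the positive examples $D^+$, and this bound fails when $D^+$ is empty.*
2. *At $B=d+1$, the set $D^B$ does not exist, because $\dim w^{*\perp}=d-1$. No other all-positive dataset can reach VC dimension zero. Such a dataset retains both $0$ and $w^*$, which disagree on the point $-w^*$.*

## 5 LIMITATIONS & CONCLUSION

The optimal VC reduction for homogeneous linear classifiers follows from two basis extensions and one linear dependence. The same argument settles every budget and every target.

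Our result concerns the VC objective, and we make no claim about the exact finite-sample risk after the Nature phase. The proof also uses that every vector of $\mathbb{R}^d$ is an admissible input. It therefore transfers to surjective feature maps, while other feature maps require a separate argument that suitable preimages exist.

## REFERENCES

[NtN] *Optimal Dataset Design for Nurture-then-Nature Teaching.* Manuscript, authors not listed.

T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, EC-14:326–334, 1965.

S. A. Goldman and M. J. Kearns. On the complexity of teaching. *Journal of Computer and System Sciences*, 50:20–31, 1995.

H. Kobayashi and A. Shinohara. Complexity of teaching by a restricted number of examples. In *COLT*, 2009.

A. Kumar, H. Zhang, A. Singla, and Y. Chen. The teaching dimension of kernel perceptron. In *AISTATS*, 2021. arXiv:2010.14043.

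R. Legenstein and W. Maass. On the classification capability of sign-constrained perceptrons. *Neural Computation*, 20, 2008.

J. Liu and X. Zhu. The teaching dimension of linear learners. *Journal of Machine Learning Research*, 17, 2016.

A. Shinohara and S. Miyano. Teachability in computational learning. *New Generation Computing*, 8:337–347, 1991.

R. S. Wenocur and R. M. Dudley. Some special Vapnik–Chervonenkis classes. *Discrete Mathematics*, 33:313–318, 1981.

## A PROOFS

### A.1 OPTIMAL VC REDUCTION IN $\mathbb{R}^d$

**Theorem 3** (Theorem 1 of main text). *Let $w^*\ne0$ and $2\le B\le d+1$. Then $\mathrm{OPT}(B)=d-B+1$, attained by $D^B$ if $B\le d$ and by $D^d\cup\{(-w^*,-1)\}$ if $B=d+1$.*

*Proof. (Lower bound).* Let $D=\{(x_i,y_i)\}_{i=1}^m$ be labelled by $w^*$, with $m\le B$.

*Case 1: the $x_i$ are linearly dependent.* Their span $S$ has dimension at most $B-1$. Extend a basis of $S$ to a basis of $\mathbb{R}^d$ by adding $z_1,\dots,z_k$, so that $k\ge d-B+1$. Given $s\in\{\pm1\}^k$, choose $w$ with the same scores as $w^*$ on $S$ and with $w^\top z_j=s_j$. Then $w\in\mathcal V(D)$, so the $z_j$ are shattered.

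*Case 2: the $x_i$ are linearly independent* (including $m=0$). Extend $y_1x_1,\dots,y_mx_m$ to a basis $b_1,\dots,b_d$. Given $s\in\{\pm1\}^{d-1}$, choose $w$ with

$$w^\top b_d=2,\qquad w^\top b_j=2+s_j\quad(j<d).$$

These scores are all positive, so $y_i\,w^\top x_i>0$ for every $i$, and $w\in\mathcal V(D)$. Since $w^\top(b_j-b_d)=s_j$, the points $b_j-b_d$ with $j<d$ are shattered. There are $d-1\ge d-B+1$ of them.

*(Upper bound).* Suppose $D^B$ exists. Its inputs sum to zero, so their scores are all nonnegative exactly when they are all zero. Hence $\mathcal V(D^B)$ is the subspace $L=\{v_1,\dots,v_{B-1}\}^\perp$, which contains $w^*$ and has dimension $d-B+1$.

Take any $d-B+2$ points $p_j$. The linear functions $w\mapsto w^\top p_j$ on $L$ are dependent, so there is a nontrivial relation

$$\sum_j c_j\,w^\top p_j=0\qquad\text{for all } w\in L.$$

Negating it if necessary, we may assume some $c_j<0$. If $w\in L$ labelled $p_j$ negative exactly when $c_j<0$, every term would be nonnegative and at least one would be positive. This labelling is therefore not realized, and $VC(L)\le d-B+1$. This settles $B\le d$.

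For $B=d+1$, the set $D^d$ leaves the line $\mathbb{R}w^*$. Adding $(-w^*,-1)$ leaves $\{tw^*:t>0\}$. These weights all define the classifier $h_{w^*}$, so the VC dimension is $0$. $\square$

### A.2 A SINGLE EXAMPLE AND THE ZERO TARGET

**Proposition 4** (Proposition 2 of main text). *(1) If $w^*\ne0$, then $\mathrm{OPT}(1)=d-1$, attained by $\{(-w^*,-1)\}$. (2) Whenever $D^B$ exists, it leaves VC dimension $d-B+1$ and is optimal among all-positive datasets, hence among all datasets if $w^*=0$.*

*Proof. (Part 1).* With $B=1$, Cases 1 and 2 above shatter $d$ and $d-1$ points respectively, so $\mathrm{OPT}(1)\ge d-1$.

The example $(-w^*,-1)$ leaves $W=\{w:w^\top w^*>0\}$. Given $d$ points $p_1,\dots,p_d$, take a nontrivial relation $c_0w^*+\sum_{j=1}^d c_jp_j=0$. After negating if necessary, either $c_0>0$, or $c_0=0$ and some $c_j<0$. Suppose $w\in W$ labels $p_j$ negative exactly when $c_j<0$. Then every term in

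$$c_0\,w^\top w^*+\sum_{j=1}^d c_j\,w^\top p_j=0$$

is nonnegative and at least one is positive, a contradiction. Thus $VC(W)\le d-1$.

*(Part 2).* Case 1 and the upper bound for $D^B$ used neither $B\ge2$ nor $w^*\ne0$. In Case 2, if all labels are positive, every choice of scores $w^\top b_j\in\{0,1\}$ gives $w\in\mathcal V(D)$. These choices shatter $-b_1,\dots,-b_d$, so the VC dimension is at least $d\ge d-B+1$. Finally, when $w^*=0$, every admissible dataset is all-positive. $\square$
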